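# Learning the kurtosis parameter of a high-dimensional sample covariance matrix when the dimension exceeds the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null distributions of the modified Pillai's trace statistics, like those of other linear spectral statistics, depend on the excess kurtosis $\Delta$ of the unobserved coordinates in the model $z=\Sigma^{1/2}x+\mu$. We determine how far the dimension $p$ may exceed the sample size $n$ before $\Delta$ can no longer be learned, when $\Sigma$ is arbitrary. There are three findings: (1) an explicit estimator is uniformly consistent if $p=o(n^{3/2})$; (2) no estimator is uniformly consistent if $p\ge n^{3/2+\epsilon}$; and (3) the sign of $\Delta$ survives longer, and can be determined if and only if $p=o(n^{5/3})$. The optimal separation rate for the sign is $p^{3/2}n^{-5/2}$.

## 1. Introduction

In genomics and finance, the number of variables $p$ is often much larger than the number of observations $n$. Inference on covariance matrices in this situation usually starts from the model
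$$z_j=\Sigma^{1/2}x_j+\mu,\qquad j=1,\dots,n,\tag{1}$$
where the coordinates $x_{ij}$ of the vectors $x_j$ are i.i.d. and standardized. The excess kurtosis $\Delta=\mathbf Ex_{11}^4-3$ enters the central limit theorems for linear spectral statistics; see Pan and Zhou [13] and Najim and Yao [12]. Because the $x_j$ are hidden, $\Delta$ must be recovered from data mixed by an unknown matrix.

Zhang et al. [16] estimated $\Delta$ by inverting the pooled covariance matrix of two samples, which requires $p$ to be smaller than the total sample size. Lopes et al. [10] gave a consistent estimator that allows $p>n$, provided that $p/n$ converges and the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. Recently, Liu et al. [9] tested model (1) by comparing two estimators of $\Delta$, one based on squared norms and one on fourth powers of coordinates. They assume in addition that $\Sigma-I$ has effective rank $o(\sqrt p)$. Auddy and Yuan [2] proved lower bounds for recovering a mixing matrix, but we know of no published lower bound that locates the limits of inference on $\Delta$.

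Our question comes from the modified Pillai's trace statistics of Zhang, Hu and Bai [17]. Their null limits hold for every $\Sigma$ and contain no unknown quantities other than the two kurtoses. In Remark 2 of [17], the authors report knowing no consistent kurtosis estimator once $p$ reaches the total sample size. The result of [10] fills this gap for bounded spectra, a condition that already excludes two of the four simulation models in [17]. We therefore ask: *if $\Sigma$ is unrestricted, for which $p\ge n$ can $\Delta$ be learned at all?*

We use two statistics. Let $m=\lfloor n/8\rfloor$ and $\mathrm i=\sqrt{-1}$. Put $s_j=(z_{2j-1}-z_{2j})/\sqrt2$ for $j\le2m$, and
$$S=\frac1m\sum_{j=1}^{m}s_js_j',\qquad S_0=\frac1m\sum_{j=m+1}^{2m}s_js_j',\qquad w_j=\sum_{a=1}^4\mathrm i^a z_{4m+4(j-1)+a}\quad(j\le m).$$
Given a tuning parameter $d\ge1$, let $\lambda>0$ solve $\operatorname{tr}S_0(S_0+\lambda I)^{-1}=d$, with $\lambda=1$ if there is no solution. Set
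$$\hat Q=S(S+\lambda I)^{-1},\qquad \hat\tau=1-\operatorname{tr}\hat Q/m,\qquad (v_{1j},\dots,v_{pj})'=(S+\lambda I)^{-1/2}w_j .$$
The statistics are
$$\hat\Delta=\frac{\hat\tau^2}{4m\sum_i\hat Q_{ii}^2}\operatorname{Re}\sum_{j=1}^m\Big(\sum_{i=1}^pv_{ij}^2\Big)^2,\qquad T=\frac1{4m}\operatorname{Re}\sum_{j=1}^m\sum_{i=1}^pv_{ij}^4,$$
with $\hat\Delta=0$ if $S=0$. The first estimates $\Delta$, and the second estimates its sign.

Here is an informal reason why these two tasks have different thresholds. Suppose that $\Sigma^{1/2}$ has random eigenvectors and somewhat more than $n$ non-negligible eigenvalues. Beyond $p\approx n^{3/2}$, the norms and inner products of the observations say nothing about $\Delta$. The individual coordinates still do, because a positive definite matrix has a positive diagonal. However, they reveal only products such as $\Delta(\operatorname{tr}\Sigma^{1/2})^4$, whose second factor is positive but cannot be estimated.

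Several ingredients are borrowed. The statistic $\hat\Delta$ is a regularized relative of Mardia's kurtosis [11], and the use of roots of unity to isolate a cumulant is due to Good [5]. Our resolvent lemma is a version of the deterministic equivalents of Rubio and Mestre [14] and Cheng and Montanari [4]. Its proof uses the small-ball method of Koltchinskii and Mendelson [7]. Spectra with equal even moments and unequal nuclear norms appear in the sketching lower bounds of Li et al. [8] and Yang [15], and the latter also joins them by a moment-preserving path. Our problem requires more: the odd moments must change by one common factor, and we must prove that this change cancels a change of $\Delta$ in the full likelihood.

Section 2 states the results, and the Appendix proves them. The study is theoretical and reports no simulations.

## 2. Consistency and its limits

Fix $\kappa>105$, where $105$ is the eighth moment of the standard normal law. Let $\mathcal P_n$ be the class of models (1) satisfying the following assumptions.

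1. The $x_{ij}$ are i.i.d., with $\mathbf Ex_{11}=0$, $\mathbf Ex_{11}^2=1$ and $\mathbf Ex_{11}^8\le\kappa$.
2. The mean $\mu$ and the positive definite matrix $\Sigma$ are arbitrary, and $\Sigma^{1/2}$ is the positive definite square root.
3. $p=p(n)\ge n$.

Limits are taken as $n\to\infty$. We begin with the value of $\Delta$.

**Theorem 1.** *(a) There is $c_*=c_*(\kappa)>0$ such that, for $1\le d\le c_*n$,*
$$\hat\Delta-\Delta=O_P\Big(\frac{p}{d\sqrt n}\Big)\quad\text{uniformly over }\mathcal P_n .$$
*In particular, the choice $d=c_*n$ is uniformly consistent when $p=o(n^{3/2})$.*

*(b) For every $\epsilon\in(0,1)$ there is $c_\epsilon=c_\epsilon(\kappa)>0$ such that, if $p\ge n^{1+\epsilon}$, then*
$$\liminf_{n\to\infty}\ \inf_{\tilde\Delta}\ \sup_{\mathcal P_n}\ \mathbf P\Big(|\tilde\Delta-\Delta|\ge c_\epsilon\min\{1,\,p/n^{3/2+\epsilon}\}^{3/2}\Big)\ge\frac12,$$
*where the infimum is over all estimators. In particular, no estimator is uniformly consistent when $p\ge n^{3/2+\epsilon}$.*

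We turn to the sign. For $0<\rho_n\le1$ and a statistic $\tilde T$, let $e_n(\tilde T)$ be the supremum of $\mathbf P(\tilde T\Delta\le0)$ over the models in $\mathcal P_n$ with $|\Delta|\ge\rho_n$. Put $\rho_n^*=p^{3/2}n^{-5/2}$.

**Theorem 2.** *(a) If $\rho_n/\rho_n^*\to\infty$, then $e_n(T)\to0$ for every $d=o(n)$ with $\rho_n^2nd^4/p^3\to\infty$. One such choice is $d=n(\rho_n^*/\rho_n)^{1/4}$.*

*(b) There is $\bar\rho=\bar\rho(\kappa)\in(0,1]$ such that the following holds for $\rho_n\le\bar\rho$. If $\rho_n=O(\rho_n^*)$, then $\liminf_n\inf_{\tilde T}e_n(\tilde T)>0$. If $\rho_n=o(\rho_n^*)$, this limit inferior is at least $1/2$.*

*Consequently, for fixed $\rho\in(0,\bar\rho]$, the sign of $\Delta$ can be determined consistently and uniformly over $|\Delta|\ge\rho$ if and only if $p=o(n^{5/3})$.*

**Remark 1.** In the two-sample setting of [17] with $p\ge n_1+n_2$, one applies $\hat\Delta$ to each sample. Under our moment condition, this estimates $\Delta_1$ and $\Delta_2$ whether or not $\Sigma_1=\Sigma_2$. The error is $O_P(n_l^{-1/2})$ when $p/n_l$ is bounded. The lower bounds apply with $n=n_1+n_2$, even if both samples are known to come from the same population with mean zero.

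**Remark 2.** When $p\ge n^{3/2+\epsilon}$, the proof of Theorem 1(b) uses two fixed smooth coordinate laws with Gaussian-type tails. Additional moment assumptions therefore do not remove the obstruction. The difficulty comes from $\Sigma$, which is ill-conditioned in the hard cases.

**Remark 3.** Theorem 1 identifies the critical exponent $3/2$. It does not settle the window $n^{3/2}\lesssim p\le n^{3/2+o(1)}$, nor the exact estimation rate below the threshold. The rate in Theorem 2 is exact.

## 3. Appendix

We write $A=\Sigma^{1/2}$ and abbreviate $tI$ to $t$. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm of a matrix or tensor by $\|\cdot\|_F$, and $|B|_4=(\sum_{i,l}B_{il}^4)^{1/4}$. Constants $c,C$ depend only on $\kappa$, and in Section 3.4 also on $\epsilon$. Throughout, $n$ is large.

### 3.1. Quoted results

Give $SO(r)$ its Haar probability measure $dO$ and the metric induced by $\|\cdot\|_F$. Its Ricci curvature is $(r-2)/4$ [1]. The Bakry–Émery criterion, the Otto–Villani theorem and Herbst's argument [3] then give the following lemma, in which $\mathcal W_2$ is the quadratic Wasserstein distance.

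**Lemma 3.** *Let $r\ge8$, let $\Phi$ and $g$ be smooth, and suppose that $\|\operatorname{Hess}\Phi\|\le r/8$. The probability measures $\pi\propto e^{-\Phi}dO$ and $\nu\propto e^g\pi$ satisfy*
$$\mathrm{KL}(\nu\|\pi)\le\frac Cr\int\|\nabla g\|^2d\nu,\qquad \mathcal W_2(\nu,\pi)\le\frac Cr\sup\|\nabla g\|,$$
$$\log\int e^gd\pi\le\int g\,d\pi+\frac Cr\sup\|\nabla g\|^2 .$$

We also use standard facts about Gaussian chaos [6]. Let $H_k$ be the monic Hermite polynomials, and define the Hermite tensors by $e^{a'g-\|a\|^2/2}=\sum_k\langle a^{\otimes k},\mathbf H_k(g)\rangle/k!$. For standard normal $g$, tensors of different orders are uncorrelated, and $\mathbf E\langle B,\mathbf H_k(g)\rangle^2=k!\|B\|_F^2$ for symmetric $B$. If $U'U=I$, then $\mathbf E[\mathbf H_k(g)\mid U'g=y]=U^{\otimes k}\mathbf H_k(y)$.

Write $\operatorname{Tr}$ for the contraction of two indices of a symmetric tensor. If $\operatorname{Tr}B=0$, then $\langle B,\mathbf H_k(y)\rangle=\langle B,y^{\otimes k}\rangle$, and this polynomial is harmonic. Finally, by hypercontractivity, the Gaussian $L^q$ and $L^2$ norms of polynomials of bounded degree are equivalent for each $1\le q<\infty$, with constants independent of the dimension.

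### 3.2. The upper bounds

**Lemma 4.** *Let $y=A^{-1}w_1$. For every real tensor $\mathcal B$ of order four, $\langle\mathcal B,y^{\otimes4}\rangle$ has mean $4\Delta\sum_i\mathcal B_{iiii}$ and variance at most $C\|\mathcal B\|_F^2$.*

*Proof.* The mean $\mu$ cancels in $w_1$, and the coordinates of $y$ are independent. The $k$th cumulant of $y_i$ is that of $x_{11}$ multiplied by $\sum_{a=1}^4\mathrm i^{ak}$. Hence $\mathbf Ey_i^k=0$ for $k=1,2,3$, and $\mathbf Ey_i^4=4\Delta$.

Each centered quartic monomial is thus a product of centered independent factors, one for each index it contains. Monomials with different index sets are uncorrelated. At most 36 ordered quadruples share an index set, and each monomial has variance at most $C$. ∎

**Lemma 5.** *Put $Q_t=\Sigma(\Sigma+t)^{-1}$ and $G_t=(S+t)^{-1}$. There is $c_1\in(0,1)$ with the following property. Let $t_0>0$ be nonrandom with $\operatorname{tr}Q_{t_0}\le c_1m$. Then there are an event $\mathcal E$ with $\mathbf P(\mathcal E^c)\le Ce^{-cm}$ and a continuous nonrandom function $\tau_t\in[1/2,1]$ such that, for all $t\ge t_0$, we have $AG_tA\preceq CQ_t$ on $\mathcal E$, and*
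$$\|1_{\mathcal E}\,a'(G_t-R_t)b\|_{L^2}\le Cm^{-1/2}\|AR_ta\|\,\|AR_tb\|,\tag2$$
$$\|1-\operatorname{tr}(SG_t)/m-\tau_t\|_{L^2}\le Cm^{-1/2}.\tag3$$
*Here $R_t=(\tau_t\Sigma+t)^{-1}$, and $a,b$ are arbitrary nonrandom vectors.*

*Proof.* In this proof $x_j$ denotes $A^{-1}s_j$. Its coordinates are i.i.d. and standardized, with eighth moment at most $16\kappa$.

*The event.* Consider the vectors $v$ with $v'(\Sigma+t_0)v=1$ and $\|Av\|^2\ge1/2$. The Paley–Zygmund inequality gives $\mathbf E\min(|s_1'v|,1)\ge c$. By symmetrization and contraction, the expected supremum over these $v$ of the deviation of $m^{-1}\sum_j\min(|s_j'v|,1)$ from its mean is at most $4(\operatorname{tr}Q_{t_0}/m)^{1/2}$.

For small $c_1$, the bounded differences inequality shows that all these averages exceed $c/2$, except with exponentially small probability. Deleting one summand changes them by at most $1/m$. The remaining vectors with $v'(\Sigma+t_0)v=1$ satisfy $t_0\|v\|^2\ge1/2$. Therefore, for some $c_2\in(0,1)$ not depending on $c_1$, the events
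$$\mathcal E_j=\{S-s_js_j'/m+t_0\succeq c_2(\Sigma+t_0)\}\subset\mathcal E=\{S+t_0\succeq c_2(\Sigma+t_0)\}$$
have probability at least $1-Ce^{-cm}$.

Fix $t\ge t_0$ and omit it from the notation. Put $M=AGA$, and let $G_j,M_j$ be obtained by deleting $s_j$. Then $M\preceq Q_t/c_2$ on $\mathcal E$, and $M_j\preceq Q_t/c_2$ on $\mathcal E_j$. Define
$$\tau=(1+\mathbf E[\operatorname{tr}M\mid\mathcal E]/m)^{-1},\qquad \beta_j=(1+x_j'M_jx_j/m)^{-1}.$$
Taking $c_1\le c_2$ ensures that $\tau\ge1/2$.

*The variance.* Normalize $\tilde a=ARa$ and $\tilde b=ARb$ to have length one, and put $\tilde S=m^{-1}\sum_jx_jx_j'$. The resolvent identity gives
$$AGa=\tilde a+M(\tau-\tilde S)\tilde a,\qquad a'(G-R)b=(AGa)'(\tau-\tilde S)\tilde b.\tag4$$
The variable $N_a=1+\|\tilde S^{1/2}\tilde a\|$ is bounded in $L^8$. Since $M=(\tilde S+t\Sigma^{-1})^{-1}$, we have $\|\tilde S^{1/2}M^{1/2}\|\le1$. Thus, on $\mathcal E$,
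$$\|AGa\|+\|\tilde S^{1/2}AGa\|\le CN_a,\qquad |a'(G-R)b|\le CN_aN_b.\tag5$$
Likewise, $\|AG_ja\|\le CN_a$ on $\mathcal E_j$.

Let $f=1_{\mathcal E}a'(G-R)b$ and $f_j=1_{\mathcal E_j}a'(G_j-R)b$. On $\mathcal E_j$ we have $f-f_j=-\beta_j(a'G_js_j)(b'G_js_j)/m$. By (5), the complement of $\mathcal E_j$ contributes an exponentially small amount to $\mathbf E(f-f_j)^2$. Hence $\mathbf E(f-f_j)^2\le C/m^2$, and the Efron–Stein inequality gives $\operatorname{Var}f\le C/m$.

Apply this bound with $a=b=Ae_i$, for which $\|ARa\|^2\le4(Q_t)_{ii}$, and sum the standard deviations over $i$. This yields $\operatorname{Var}(\operatorname{tr}M\mid\mathcal E)\le Cm$. On $\mathcal E_j$, the matrix $M_j-M$ has rank at most one, so $0\le\operatorname{tr}(M_j-M)\le C$. Also $\operatorname{Var}(x_j'M_jx_j\mid M_j)\le C\operatorname{tr}M_j^2\le Cm$ there. It follows that $\mathbf E(\beta_j-\tau)^2\le C/m$. This proves (3), because $1-\operatorname{tr}(SG)/m=m^{-1}\sum_j\beta_j$.

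*The mean.* By (4) and exchangeability,
$$\mathbf Ef=\mathbf E\,1_{\mathcal E}\{\tau(AGa)'\tilde b-(a'Gs_1)(x_1'\tilde b)\}.$$
By (5), $|a'Gs_1|\le C\sqrt mN_a$ on $\mathcal E$. We may therefore replace $\mathcal E$ by $\mathcal E_1$ with an exponentially small error. We have
$$a'Gs_1=\beta_1a'G_1s_1,\qquad (AGa)'\tilde b=(AG_1a)'\tilde b-\beta_1(a'G_1s_1)(x_1'M_1\tilde b)/m .$$
Moreover, $(AG_1a)'\tilde b=\mathbf E[(a'G_1s_1)(x_1'\tilde b)\mid G_1]$. Consequently,
$$\mathbf Ef=\mathbf E\,1_{\mathcal E_1}(\tau-\beta_1)(a'G_1s_1)(x_1'\tilde b)+O(1/m)=O(m^{-1/2}),$$
which proves (2). ∎

**Proof of part (a) of Theorem 1.** Choose $c_*$ so that $4d\le c_1m$. The matrix $\bar M=\Sigma R_t$ satisfies $Q_t\preceq\bar M\preceq2I$ and $Q_t/2\preceq\tau_t\bar M\preceq Q_t$. Note that $SG_t=I-tG_t$ and $\tau_t\bar M=I-tR_t$. Applying (2) with $a=b=Ae_i$, and then with $a=b=\sqrt t\,e_i$, gives
$$\mathbf E\,1_{\mathcal E}\big[\{(AG_tA)_{ii}-\bar M_{ii}\}^2+\{(SG_t)_{ii}-\tau_t\bar M_{ii}\}^2\big]\le C\bar M_{ii}^2/m.\tag6$$

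Use (6) for $S_0$ at the two values of $t$ where $\operatorname{tr}Q_t$ equals $4d$ and $d/2$. With probability tending to one, $\operatorname{tr}S_0(S_0+t)^{-1}$ exceeds $d$ at the first value and is below $d$ at the second. By monotonicity,
$$d/2\le\operatorname{tr}Q_\lambda\le4d.\tag7$$
Condition on such an $S_0$, take $t=t_0=\lambda$, and write $Q=Q_\lambda$ and $M=AG_\lambda A$.

On $\mathcal E$ we have $\|M\|_F^2\le Cd$. Lemma 4 with $\mathcal B=M\otimes M$, applied conditionally on $S$, gives
$$\frac1{4m}\operatorname{Re}\sum_j\Big(\sum_iv_{ij}^2\Big)^2=\Delta\sum_iM_{ii}^2+O_P(d/\sqrt m).$$
By (3) and (6), both $\sum_iM_{ii}^2$ and $\hat\tau^{-2}\sum_i\hat Q_{ii}^2$ equal $\{1+O_P(m^{-1/2})\}\sum_i\bar M_{ii}^2$. Finally, $\sum_i\bar M_{ii}^2\ge(\operatorname{tr}Q)^2/p\ge d^2/(4p)$. Division proves the claim. ∎

**Proof of part (a) of Theorem 2.** The hypothesis implies $p\le n^2$. Condition on $S_0$ satisfying (7), and put $B=(S+\lambda)^{-1/2}A$, with rows $b_i'$. Lemma 4 with $\mathcal B=\sum_ib_i^{\otimes4}$ gives
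$$T=\Delta|B|_4^4+O_P(|BB'|_4^2/\sqrt m).$$
Since $|Q|_4^4\ge\sum_iQ_{ii}^4\ge(d/2)^4/p^3$, it suffices to prove
$$|BB'|_4=O_P(|Q|_4),\qquad |B|_4\ge\{1-o_P(1)\}|Q|_4.\tag8$$

*The first bound.* For a vector $v$, put $u=\sqrt\lambda(\Sigma+\lambda)^{-1}v$. Then
$$B'v=Au+B'\big[Qv-\{(S+\lambda)^{1/2}-\sqrt\lambda\}u\big].$$
On $\mathcal E$ we have $\|B\|\le C$. Also $\|Au\|^2\le v'Qv$ and $\{(S+\lambda)^{1/2}-\sqrt\lambda\}^2\preceq S$. Hence
$$BB'\preceq C(Q+J),\qquad J=\lambda(\Sigma+\lambda)^{-1}S(\Sigma+\lambda)^{-1}.$$
The matrix $J$ is a sample covariance matrix with mean $Q-Q^2\preceq Q$. The eighth moment assumption gives
$$\mathbf E|J-\mathbf EJ|_4^4\le Cm^{-2}\Big(\sum_iQ_{ii}^2\Big)^2\le Cpm^{-2}|Q|_4^4\le C|Q|_4^4 .$$
The norm $|\cdot|_4$ is monotone on positive semidefinite matrices, because $|J|_4^4=\langle\mathcal I,J^{\otimes4}\mathcal I\rangle$ with $\mathcal I=\sum_ie_i^{\otimes4}$. This proves the first bound.

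*The second bound.* We have $B=\pi^{-1}\int_0^\infty G_{\lambda+t}A\,t^{-1/2}dt$. Define $\bar B$ by replacing $G$ with $R$ in this integral. Then $\bar B$ is a function of $\Sigma$, and $\bar B\succeq Q^{1/2}\succeq Q$ because $\tau_t\le1$. By (2),
$$\|1_{\mathcal E}v'(B-\bar B)v\|_{L^2}\le\frac{C\|Q^{1/2}v\|}{\sqrt m}\int_0^\infty\|A(\Sigma+\lambda+t)^{-1}v\|\,t^{-1/2}dt .$$

By (7), at most $8d$ eigenvalues of $\Sigma$ exceed $\lambda$. Decompose $v$ into its components along the corresponding eigenvectors and one orthogonal remainder. For an eigenvector component $v_*$, the integral equals $\pi\|Q^{1/2}v_*\|$. For the remainder $v_*$, it is at most $\pi\|Av_*\|/\sqrt\lambda\le\pi\sqrt2\|Q^{1/2}v_*\|$. The triangle and Cauchy–Schwarz inequalities now yield
$$\|1_{\mathcal E}v'(B-\bar B)v\|_{L^2}\le C\sqrt{d/m}\;v'Qv .$$

The matrix $K=(Q_{il}^3)$ is positive semidefinite by the Schur product theorem, and $\operatorname{tr}(QK)=|Q|_4^4$. Summing the last bound over a spectral decomposition of $K$ gives $\operatorname{tr}(BK)\ge\{1-O_P(\sqrt{d/m})\}|Q|_4^4$. Hölder's inequality gives $\operatorname{tr}(BK)\le|B|_4|Q|_4^3$. Since $d=o(m)$, (8) follows. ∎

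### 3.3. The lower bound for the sign

From now on, $\mu=0$, $X=(x_1,\dots,x_n)$ and $n\le r\le p$. The matrix $U$ is independent of $X$ and uniform among the $p\times r$ matrices with orthonormal columns, and $P=UU'$. Densities on $\mathbb R^r$ are taken relative to the standard normal law, whose $L^2$ norm is denoted by $\|\cdot\|_2$.

The first lemma allows us to use singular covariance matrices as limits of admissible ones.

**Lemma 6.** *Let $D$ be a positive definite $r\times r$ matrix, and let $X$ have a density. For fixed $n$ and $p$, the law of $(UDU'+tI)X$ converges in total variation to that of $UDU'X$ as $t\downarrow0$.*

*Proof.* The map $(U,X)\mapsto UDU'X$ has a surjective differential wherever $U'X$ has rank $n$, and hence almost everywhere. Indeed, varying $X$ produces all matrices with columns in the range of $U$. Varying $U$ produces all matrices modulo these, since $DU'X$ has full column rank.

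Near such a point, complete the map to a diffeomorphism by appending coordinate functions. The perturbed maps, with the same functions appended, converge in $C^1$. The change of variables formula proves the assertion for any continuous initial density supported near that point. A partition of unity and approximation in $L^1$ give the general case. ∎

**Lemma 7.** *Let $h=\alpha_4H_4+\alpha_8H_8$ with $|\alpha_4|,|\alpha_8|\le1$, and let $x_{11}$ have density $1+\delta h\ge0$, where $\delta\ge0$. Put $\eta^2=r^4/p^3+r^2/p^2$. Let $q_U$ be the density of $U'x_1$ given $U$, and put*
$$q_{U,1}(y)=\mathbf E\Big[\sum_ih(g_i)\ \Big|\ U,\ U'g=y\Big],$$
*where $g$ is standard normal in $\mathbb R^p$. If $\delta(1+\eta)\le c$, then*
$$\mathbf E\|q_{U,1}\|_2^2\le C\eta^2,\qquad \mathbf E\|q_U-1-\delta q_{U,1}\|_2^2\le C(\delta^4\eta^4+4^{-r}).$$

*Proof.* We have $q_U=\sum_{s=0}^p\delta^sq_{U,s}$, where $q_{U,s}$ is the conditional expectation of
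$$\sum_{|I|=s}\prod_{i\in I}h(g_i)=\sum_{k=4s}^{8s}\frac1{k!}\langle B_{s,k},\mathbf H_k(g)\rangle .$$
An entry of the symmetric tensor $B_{s,k}$ vanishes unless it has exactly $s$ distinct indices, each repeated four or eight times. All entries are bounded by $C^s$. Furthermore,
$$\|q_{U,s}\|_2^2=\sum_k\langle B_{s,k},P^{\otimes k}B_{s,k}\rangle/k!.$$

A standard Wishart matrix $\mathcal V$ with $\nu$ degrees of freedom satisfies $\mathbf Ee^{a'\mathcal Vb}=\{(1-a'b)^2-\|a\|^2\|b\|^2\}^{-\nu/2}$ for small $a,b$. Expansion and polarization give, for every symmetric tensor $B$ of order $k$,
$$\frac1{k!}\mathbf E\langle B,\mathcal V^{\otimes k}B\rangle=\sum_{l+2j=k}\frac{(\nu/2)_j(\nu+2j)_l}{j!\,l!}\|\operatorname{Tr}^jB\|_F^2,\tag9$$
where $(\cdot)_j$ is the rising factorial.

A $p\times p$ Wishart matrix with $r$ degrees of freedom can be written as $U\mathcal V_0U'$, where $\mathcal V_0$ is an independent $r\times r$ Wishart matrix with $p$ degrees of freedom. Apply (9) first to $\mathcal V_0$, given $U$, keeping only the term $j=0$ as a lower bound. Then apply it to $U\mathcal V_0U'$. We obtain
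$$\frac1{k!}\mathbf E\langle B,P^{\otimes k}B\rangle\le p^{-k}\sum_{l+2j=k}\frac{(r+k)^{l+j}}{j!\,l!}\|\operatorname{Tr}^jB\|_F^2.\tag{10}$$

Let $s\ge1$, and consider a nonzero entry of $\operatorname{Tr}^jB_{s,k}$ with $w$ distinct free indices. Each of the other $s-w$ indices must occur in at least two contractions, so $0\le s-w\le j/2$. There are at most $\binom pws^l$ such entries. Each is a sum of at most $\binom p{s-w}s^j$ nonzero terms. Since $\binom pw\le e^s(p/s)^w$, it follows that
$$\|\operatorname{Tr}^jB_{s,k}\|_F^2\le C^s(p/s)^{s+j/2}s^k .$$

Put $\varrho=(r+s)/p\le2$. Using $1/j!\le e^ss^{-j}$, the same bound for $l$, and $4s\le k\le8s$, we bound each term in (10) by
$$C^s(p/s)^s\varrho^{\,l}\big(\varrho\sqrt{s/p}\big)^j\le C^s\max\{p\varrho^4/s,\ \varrho^2\}^s .$$
Thus $\mathbf E\|q_{U,s}\|_2^2$ is at most $(C\eta^2)^s$ for $s\le r$, and at most $C^s$ for $s>r$. The case $s=1$ is the first assertion. The second follows by summing the norms over $s\ge2$. ∎

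**Proof of part (b) of Theorem 2.** Take $r=n$, $\delta=\rho_n$ and $h=\pm H_4/24+H_8$. For small $\bar\rho$, both densities are nonnegative and satisfy assumption 1. Their kurtoses are $\pm\rho_n$. Considering $p\le n^2$ and $p>n^2$ separately gives
$$n\delta^2\eta^2\le2(\rho_n/\rho_n^*)^2+1/n .$$

Denote the two projected densities by $q_U^\pm$. By Jensen's inequality, the bound $|\sqrt q-1|\le|q-1|$ and Lemma 7, the Hellinger affinity of the two laws of $(U,U'X)$ is
$$\mathbf E\Big(1-\tfrac12\big\|\sqrt{q_U^+}-\sqrt{q_U^-}\big\|_2^2\Big)^n\ge(1-C\delta^2\eta^2-C4^{-n})^n .$$
This is bounded away from zero if $\rho_n=O(\rho_n^*)$, and tends to one if $\rho_n=o(\rho_n^*)$. The total variation distance between the two laws of $PX$ is therefore bounded away from one in the first case, and tends to zero in the second.

By Lemma 6, the same holds under the prior $\Sigma^{1/2}=P+t_nI$ for sufficiently small $t_n>0$. The two error probabilities of any decision rule sum to at least one minus this distance. ∎

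### 3.4. The lower bound for the value

Fix $\epsilon\in(0,1)$. We first construct two spectra.

**Lemma 8.** *There is $\theta=\theta(\epsilon)\in(0,1)$ with the following property. For large $n$ there are $r\asymp n^{1+\epsilon/2}$ and diagonal $r\times r$ matrices $D_0,D_1$, with diagonal entries in $[1,1.001]$, such that*
$$\int|f_1-f_0|+\int\|\theta N_1f_1-N_0f_0\|_F\le n^{-3}.\tag{11}$$
*Here $Y$ is an $r\times n$ standard normal matrix, $f_k$ is the Lebesgue density of $Y'D_k^2Y$, and $N_k(V)=\mathbf E[Y'D_kY\mid Y'D_k^2Y=V]$.*

*Proof.* Let $K=\lceil40/\epsilon\rceil$ and $\sigma_0=1$. Choose distinct $\sigma_1,\dots,\sigma_{2K}\in(1,1.001)$. Their first $2K$ power sums are local coordinates, by the Vandermonde determinant. Hence, for some $\theta<1$, there is a smooth path $\sigma_a(t)$, $t\in[\theta,1]$, of distinct points in this interval along which
$$\sum_{a=0}^{2K}\sigma_a^{2j}\qquad\text{and}\qquad t\sum_{a=0}^{2K}\sigma_a^{2j-1}\qquad(1\le j\le K)\tag{12}$$
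are constant. Let $D(t)$ contain each of $\sigma_0,\dots,\sigma_{2K}$ exactly $b=\lceil n^{1+\epsilon/2}\rceil$ times. Set $D_0=D(1)$ and $D_1=D(\theta)$.

Put $V_t=Y'D(t)^2Y$ and $\omega=2\mathrm i\Omega$, where $\Omega$ is real and symmetric. Then
$$\varphi_t:=\mathbf Ee^{\mathrm i\operatorname{tr}\Omega V_t}=\prod_a\det(I-\sigma_a^2\omega)^{-b/2}.$$
If $y'$ is a row of $Y$ with weight $\sigma_a$, inserting $yy'$ in this expectation multiplies it by $(I-\sigma_a^2\omega)^{-1}$. Insertions of distinct rows act independently. In particular,
$$\mathbf E[tY'D(t)Ye^{\mathrm i\operatorname{tr}\Omega V_t}]=b\,\gamma_t(\omega)\varphi_t,\qquad \gamma_t(w)=\sum_a\frac{t\sigma_a}{1-\sigma_a^2w}.$$
With $\alpha_t(w)=\sum_a\sigma_a\dot\sigma_aw/(1-\sigma_a^2w)$, the derivatives of these two transforms with respect to $t$ are
$$b\operatorname{tr}\alpha_t(\omega)\,\varphi_t\qquad\text{and}\qquad\{b\dot\gamma_t(\omega)+b^2\gamma_t(\omega)\operatorname{tr}\alpha_t(\omega)\}\varphi_t.\tag{13}$$

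By (12), both $\alpha_t$ and $\dot\gamma_t$ are $O(w^K)$ at zero. By partial fractions, each equals $\{w/(1-w)\}^K$ times a linear combination of $1$, $(1-\sigma_a^2w)^{-1}$ and $(1-\sigma_a^2w)^{-2}$, $a\ge1$. The coefficients are bounded along the path.

Choose $K$ disjoint groups of $\lfloor b/(K+1)\rfloor$ rows of weight one. Let $J_i$ be the average of $yy'-I$ over the $i$th group. Inserting $J=J_1\cdots J_K$ produces the factor $\{\omega(I-\omega)^{-1}\}^K$. Independence and the standard bound for Gaussian sample covariance matrices give $\mathbf E\|J\|\le C(n/b)^{K/2}$.

Each expression in (13) can therefore be written as $\mathbf E[\Xi_te^{\mathrm i\operatorname{tr}\Omega V_t}]$, where $\Xi_t$ is a sum of boundedly many terms. Every term has a coefficient $O(b^2)$ and contains $J$, at most three further independent factors $yy'$, and at most one trace. Consequently,
$$\mathbf E\|\Xi_t\|_F\le Cb^2n^3(n/b)^{K/2}\le Cn^{-4}.$$
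Thus the expressions in (13) are Fourier transforms of measures with total variation at most $Cn^{-4}$. Integration over $t$ and uniqueness of Fourier transforms prove (11). ∎

The next lemma is the main step. It shows that passing from $D_0$ to $D_1$ compensates for multiplying a quartic perturbation by $\theta^4$. This holds even when each perturbed model is easily distinguished from its Gaussian counterpart.

**Lemma 9.** *Take $\theta,r,D_0,D_1$ from Lemma 8, and put $a_0=1$, $a_1=\theta^4$. Let $\psi(y)=\langle\mathcal T,y^{\otimes4}\rangle$, where $\mathcal T$ is symmetric and $\operatorname{Tr}\mathcal T=0$. Let $q_0,q_1$ be densities such that*
$$\|\psi\|_2^2\le n^{-1/2-\epsilon/2},\qquad\|q_k-1-a_k\psi\|_2^2\le n^{-1-\epsilon/2}.\tag{14}$$
*In model $k$, let the $r\times n$ matrix $\xi$ have i.i.d. columns with density $q_k$, let $W$ be an independent Haar element of $SO(r)$, and put $\zeta=WD_kW'\xi$. Then the total variation distance between the two laws of $\zeta$ tends to zero, uniformly under (14).*

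*Proof.* **Step 1: truncation.** Put $\beta=n^{-1/4-\epsilon/8}$, so that $n\beta^4\to0$. Let $\mathcal N=\sum_{j=0}^4\|\nabla^j\psi\|_F^2$. Then
$$\|\nabla\mathcal N\|+\|\nabla^2\mathcal N\|\le C\mathcal N,\qquad \mathbf E\mathcal N\le C\beta^2n^{-\epsilon/4},$$
where the expectation is Gaussian. Choose a smooth cutoff $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. The function $\tilde\psi=\psi\,\chi(\mathcal N/\beta^2)$ satisfies
$$|\tilde\psi|+\|\nabla\tilde\psi\|+\|\nabla^2\tilde\psi\|\le C\beta\quad\text{everywhere}.$$
Both $\tilde\psi-\psi$ and its gradient are bounded by $C\mathcal N^{1/2}1_{\{\mathcal N>\beta^2\}}$. By hypercontractivity, their $L^2$ norms are $O(n^{-1})$.

The densities $\tilde q_k\propto e^{a_k\tilde\psi}$ therefore satisfy $\tilde q_k\ge1/2$ and $\|\tilde q_k-1-a_k\psi\|_2\le C\beta^2$. Hence $n\|\sqrt{q_k}-\sqrt{\tilde q_k}\|_2^2\to0$, and we may replace $q_k$ by $\tilde q_k$. Write $\Psi(\xi)=\sum_j\psi(\xi_j)$ and $\tilde\Psi(\xi)=\sum_j\tilde\psi(\xi_j)$, where $\xi_j$ are the columns. Then
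$$\|\nabla\tilde\Psi\|_F\le C\beta\sqrt n,\qquad\|\nabla^2\tilde\Psi\|\le C\beta.\tag{15}$$
Below, *Gaussian model $k$* means model $k$ with standard normal $\xi$.

**Step 2: the Gram matrix.** Put $g(O)=\langle\tilde q_k-1,\ \tilde q_k\circ O-1\rangle_{L^2}$. The likelihood ratio of $W'\xi$ with respect to a standard normal matrix has second moment $\int(1+g)^ndO$. The spherical averages of $\psi$ vanish, so $\int g\,dO\le C\beta^4$. Also, $g$ is $C\beta^2$-Lipschitz, because $|\tilde q_k-1|+\|\nabla\tilde q_k\|\le C\beta$. Lemma 3 gives
$$\int(1+g)^ndO\le\int e^{ng}dO\le\exp(Cn\beta^4+Cn^2\beta^4/r)\to1 .$$
Hence the law of $V=\zeta'\zeta$ in model $k$ is within $o(1)$ of $f_k$ in total variation, and so within $o(1)$ of $f_0$.

It remains to compare the conditional laws of $\zeta$ given $V$. We may restrict attention to matrices $V$ such that
$$I\preceq V\preceq16rI,\qquad\|\theta N_1(V)-N_0(V)\|_F\le1,\tag{16}$$
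and such that, in both Gaussian models,
$$\mathbf E\big[\|\nabla(\tilde\Psi-\Psi)(\xi)\|_F^2\mid V\big]\le n^{-1/2}.\tag{17}$$
These conditions have $f_0$-probability tending to one. The first follows from the usual bounds on Gaussian singular values. The second follows from (11), since $0\preceq N_k(V)\preceq V$ and $n^{-3}r\sqrt n\to0$. Condition (17) follows from Step 1, Markov's inequality and (11).

**Step 3: linearizing the likelihood.** Fix such a $V$ and a matrix $\zeta_0$ with $\zeta_0'\zeta_0=V$. In Gaussian model $k$, the conditional law of $W$ given $\zeta=\zeta_0$ is proportional to $e^{-\Phi}dW$, where
$$\Phi(W)=\tfrac12\operatorname{tr}\{\zeta_0'W(D_k^{-2}-I)W'\zeta_0\}.$$
Differentiating along the geodesics $e^{t\Omega}W$, with $\Omega$ antisymmetric and $\|\Omega\|_F=1$, gives
$$\|\operatorname{Hess}\Phi\|\le2\|V\|\,\|D_k^{-2}-I\|\le r/8 .$$
So Lemma 3 applies to this law. Let $\pi_k$ be its image under the $8\sqrt r$-Lipschitz map $W\mapsto\xi=WD_k^{-1}W'\zeta_0$. The measure $\pi_k$ is supported on $\{\|\xi\|\le4\sqrt r\}$.

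The Gaussian models are rotation invariant. By Bayes' formula, the conditional law of $\zeta$ given $V$ in model $k$ is therefore that of $O\zeta_0$, where $O\sim\nu_k\propto e^{L_k}dO$ and
$$L_k(O)=\log\int e^{a_k\tilde\Psi(O\xi)}\pi_k(d\xi).$$
We compare $L_k$ with
$$\bar L_k(O)=a_k\int\tilde\Psi(O\xi)\,\pi_k(d\xi).$$

Let $\pi_k^O\propto e^{a_k\tilde\Psi(O\xi)}\pi_k$. As a function of $W$, this exponent has gradient at most $C\beta\sqrt{nr}$. Lemma 3 and the Lipschitz bound above give $\mathcal W_2(\pi_k^O,\pi_k)\le C\beta\sqrt n$.

The derivatives of $L_k$ and $\bar L_k$ along $e^{t\Omega}O$ are the integrals of $a_k\langle\nabla\tilde\Psi(O\xi),\Omega O\xi\rangle$ against $\pi_k^O$ and $\pi_k$, respectively. By (15), this function of $\xi$ is bounded by $C\beta\sqrt{nr}$ and is $C\beta\sqrt r$-Lipschitz on $\{\|\xi\|\le4\sqrt r\}$. Differentiating $\bar L_k$ once more and using (15) again, we obtain
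$$\|\nabla L_k\|\le C\beta\sqrt{nr},\qquad\|\nabla(L_k-\bar L_k)\|\le C\beta^2\sqrt{nr},\qquad\|\operatorname{Hess}\bar L_k\|\le C\beta r.\tag{18}$$

Put $F=\bar L_1-\bar L_0$ and $\nu_*\propto e^{\bar L_0}dO$. By (18), Lemma 3 applies to $\nu_*$ and gives, for $k=0,1$,
$$\mathrm{KL}(\nu_k\|\nu_*)\le Cn\beta^4+\frac Cr\int\|\nabla F\|^2d\nu_k .$$
The same lemma gives $\mathcal W_2(\nu_k,dO)\le C\beta\sqrt{n/r}$. Since $\|\nabla F\|$ is $C\beta r$-Lipschitz, we conclude that
$$\mathrm{KL}(\nu_k\|\nu_*)\le Cn\beta^4+\frac Cr\int\|\nabla F\|^2dO.\tag{19}$$

**Step 4: cancellation.** Define $F^\circ$ in the same way as $F$, with $\Psi$ in place of $\tilde\Psi$. Under $dO\otimes\pi_k$, the matrix $O\xi$ has the conditional law of $\xi$ given $V$ in Gaussian model $k$. Thus (17) gives
$$r^{-1}\int\|\nabla(F-F^\circ)\|^2dO\le Cn^{-1/2}.$$
With $\vartheta(\xi)=\sum_j\xi_j^{\otimes4}$, we have
$$F^\circ(O)=\langle\mathcal T,O^{\otimes4}\Theta\rangle,\qquad\Theta=\theta^4\int\vartheta\,d\pi_1-\int\vartheta\,d\pi_0 .$$
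This is a matrix coefficient of the irreducible representation of $SO(r)$ on harmonic quartics. That representation has dimension at least $cr^4$ and Laplace eigenvalue $2(r+2)$. Schur orthogonality and $\|\mathcal T\|_F\le\beta$ give
$$\frac1r\int\|\nabla F^\circ\|^2dO\le C\beta^2\|\Theta\|_F^2/r^4.\tag{20}$$

We claim that $\|\Theta\|_F\le Cr^2$. Fix $k$, let $\xi,\xi^*$ be independent with law $\pi_k$, and let $\bar\xi=\bar\xi^{(k)}$ be their mean. Then
$$\Big\|\int\vartheta\,d\pi_k-\vartheta(\bar\xi)\Big\|_F^2=\sum_{j,l}\mathbf E\big[(\xi_j'\xi_l^*)^4-2(\xi_j'\bar\xi_l)^4+(\bar\xi_j'\bar\xi_l)^4\big].$$
Lemma 3 implies $\|u'(\xi_j-\bar\xi_j)\|_{L^4}\le C\|u\|$ for every fixed $u$. Both $\xi_j'\xi_l^*$ and $\xi_j'\bar\xi_l$ therefore have mean $\bar\xi_j'\bar\xi_l$ and centered $L^4$ norm at most $C\sqrt r$. On expanding about this mean, the constant terms cancel and the linear terms have expectation zero. The sum is at most
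$$C\big(r\|\bar\xi'\bar\xi\|_F^2+n^2r^2\big)\le C(nr^3+n^2r^2)\le Cr^4 .$$

Next, $\pi_k$ is invariant under the rotations that fix $\zeta_0$. Since $r-n\ge2$, the columns of $\bar\xi^{(k)}$ lie in the range of $\zeta_0$. With $Y=W'\xi$ we have $\zeta'\xi=Y'D_kY$, so rotation invariance also gives $\zeta_0'\bar\xi^{(k)}=N_k(V)$. Hence
$$\bar\xi^{(k)}=\zeta_0V^{-1}N_k(V).$$
By (16), $\|\theta\bar\xi^{(1)}-\bar\xi^{(0)}\|_F\le1$. It follows that
$$\|\theta^4\vartheta(\bar\xi^{(1)})-\vartheta(\bar\xi^{(0)})\|_F\le Cr^{3/2}\sqrt n\le Cr^2,$$
which proves the claim.

Now (19) and (20) give $\mathrm{KL}(\nu_k\|\nu_*)\le C(n\beta^4+n^{-1/2}+\beta^2)\to0$ for both values of $k$. Pinsker's inequality and Step 2 complete the proof. ∎

**Proof of part (b) of Theorem 1.** Take $\theta,r,D_k,a_k$ as above, and note that $r\le p$ for large $n$. For a small constant $c>0$, put
$$\delta=c\min\{1,\,p/n^{3/2+\epsilon}\}^{3/2}.$$
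Then
$$\delta^2r^4/p^3\le Cn^{-1/2-\epsilon},\qquad\delta^2r^2/p^2\le Cn^{-1-\epsilon}.\tag{21}$$
Under hypothesis $k$, let $x_{11}$ have density $1+a_k\delta H_4/24$. This law satisfies assumption 1 and has $\Delta=a_k\delta$. Let $q_k$ be the density of $U'x_1$ given $U$.

Let $u_i'$ be the rows of $U$, and put $\mathcal T_U=\sum_iu_i^{\otimes4}$. In Lemma 7 with $h=H_4/24$, we have $q_{U,1}=\langle\mathcal T_U,\mathbf H_4\rangle/24$. Let $\mathcal T_U^\circ$ be the orthogonal projection of $\mathcal T_U$ onto the kernel of $\operatorname{Tr}$, and set $\psi(y)=\delta\langle\mathcal T_U^\circ,y^{\otimes4}\rangle/24$.

For symmetric matrices $N$, direct contraction gives $\operatorname{Tr}\operatorname{Tr}^*N=\{(r+4)N+(\operatorname{tr}N)I\}/6$, where $\operatorname{Tr}^*$ is the adjoint. Hence
$$\|\mathcal T_U-\mathcal T_U^\circ\|_F^2\le\frac6r\|\operatorname{Tr}\mathcal T_U\|_F^2=\frac6r\sum_{i,l}P_{ii}P_{ll}P_{il}^2\le\frac6r\sum_iP_{ii}^3 .$$
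Since $P_{ii}$ has the $\mathrm{Beta}(r/2,(p-r)/2)$ law, the last expression has mean at most $Cr^2/p^2$. Lemma 7 and (21) now give
$$\mathbf E\|\psi\|_2^2\le Cn^{-1/2-\epsilon},\qquad\mathbf E\|q_k-1-a_k\psi\|_2^2\le Cn^{-1-\epsilon}.$$
Thus (14) holds with probability tending to one over $U$.

Apply Lemma 9 conditionally on $U$, with $\xi=U'X$. The two laws of $UWD_kW'U'X$ are then at total variation distance $o(1)$. The matrix $UW$ is again uniform. By Lemma 6, the distance remains $o(1)$ under the priors
$$\Sigma^{1/2}=UWD_kW'U'+t_nI,\qquad k=0,1,$$
when $t_n>0$ is sufficiently small.

These priors are supported on $\mathcal P_n$, and their kurtoses are $\delta$ and $\theta^4\delta$. Under at least one of them, any estimator has error at least $(1-\theta^4)\delta/2$ with probability at least $1/2-o(1)$. ∎

## References

[1] G. W. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

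[2] A. Auddy, M. Yuan, Large-dimensional independent component analysis: statistical optimality and computational tractability, *Ann. Statist.* 53 (2025).

[3] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[4] C. Cheng, A. Montanari, Dimension free ridge regression, *Ann. Statist.* 52 (2024).

[5] I. J. Good, A new formula for cumulants, *Math. Proc. Cambridge Philos. Soc.* 78 (1975).

[6] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[7] V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, *Int. Math. Res. Not.* (2015).

[8] Y. Li, H. L. Nguyen, D. P. Woodruff, On sketching matrix norms and the top singular vector, *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2014.

[9] M. Liu, S. Wang, M. E. Lopes, A goodness-of-fit test for independent component models in high dimensions, arXiv:2605.20099.

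[10] M. E. Lopes, A. Blandino, A. Aue, Bootstrapping spectral statistics in high dimensions, *Biometrika* 106 (2019).

[11] K. V. Mardia, Measures of multivariate skewness and kurtosis with applications, *Biometrika* 57 (1970).

[12] J. Najim, J. Yao, Gaussian fluctuations for linear spectral statistics of large random covariance matrices, *Ann. Appl. Probab.* 26 (2016).

[13] G. M. Pan, W. Zhou, Central limit theorem for signal-to-interference ratio of reduced rank linear receiver, *Ann. Appl. Probab.* 18 (2008).

[14] F. Rubio, X. Mestre, Spectral convergence for a general class of random matrices, *Statist. Probab. Lett.* 81 (2011).

[15] L. F. Yang, Near-optimal bounds for sketching the Schatten norms, arXiv:2608.22247.

[16] Q. Zhang, J. Hu, Z. Bai, Invariant test based on the modified correction to LRT for the equality of two high-dimensional covariance matrices, *Electron. J. Stat.* 13 (2019).

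[17] Q. Zhang, J. Hu, Z. Bai, Modified Pillai's trace statistics for two high-dimensional sample covariance matrices, arXiv:2001.00397.
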